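# Gallager's Routing Algorithm Without Synchronization: Loop Freedom and Rate of Convergence

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Tsitsiklis and Bertsekas conjectured in 1986 that their convergence theorem for asynchronous path flow routing has a counterpart for Gallager's hop-by-hop method and its second derivative version. We prove such a counterpart, with flow transients, averaged measurements, and outdated marginal costs and blocking tags. We assume constant inputs, smooth convex link costs with positive derivatives, bounded delays, messages used in order, and a start from a loop-free routing at rest. For a small constant step size, the routing tables are then loop-free at every instant, although no node ever waits for another. The cost error after $n$ steps is $O(1/n)$, and it decays geometrically if the link costs are strongly convex. The second derivative version needs a slightly stricter blocking test than the classical one. We also show that loop freedom can require a step size exponentially small in the number of nodes, and that a cap on the size of each update makes the step size and the $O(1/n)$ bound polynomial.**

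## I. INTRODUCTION

Optimal routing in a data network is usually posed as the minimization of a cost
$$\sum_e D_e(F_e)$$
over multicommodity flows, where $F_e$ is the traffic on link $e$ and $D_e$ is convex and increasing. In *path flow* algorithms, each origin divides its traffic among complete routes, using measurements broadcast by all links. In *hop-by-hop* algorithms, a node stores only the fraction of each destination's traffic that it forwards to each neighbor, and it communicates only with its neighbors. The basic hop-by-hop algorithms are that of Gallager [1] and its second derivative version [2].

An iteration of Gallager's method begins with a wave of messages that travels upstream from each destination. Each node waits for all its downstream neighbors, computes its marginal cost to the destination, and passes this on with a one-bit tag whose purpose is to prevent loops. It then shifts traffic toward its best neighbor, with a step inversely proportional to the traffic that it carries. The analyses in [1], [2] rely on three idealizations.

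1) The marginal costs are those of the current routing.

2) The tags describe the current routing.

3) The flows settle, and are measured, between one iteration and the next.

Tsitsiklis and Bertsekas [3] proved that path flow algorithms converge without synchronization or fast settling. They conjectured that qualitatively similar results hold for the methods of [1] and [2].

Our main result establishes this, under the assumptions listed in the abstract, with all three idealizations removed. It also gives two conclusions that the conjecture does not ask for. One is a rate of convergence, valid from the first iteration, with no lower bound on the traffic at any node. The other is that outdated tags suffice to prevent loops, so that neither waves nor acknowledgments are needed while the inputs are constant.

Section II discusses earlier work and the obstacles to extending it. Section III gives the model and the main theorem. Section IV treats the dependence on network size. Proofs are in the Appendix.

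## II. ASYNCHRONOUS ROUTING ALGORITHMS

Three lines of work bear on our problem.

The first treats delays as a perturbation of a descent method [3], [4, Ch. 7]. Luo and Tseng [5] added an error bound to this approach and obtained a geometric rate for the algorithm of [3]. We borrow both ideas. They depend, however, on all variables moving slowly when the step size is small, and this fails for Gallager's method. A node with little traffic can replace its whole table in one update, whatever the step size. The marginal costs held by its neighbors are then wrong by an amount that does not vanish with the step size. The traffic that scales the step is also an outdated measurement, and it may be zero when the true traffic is not.

The second line concerns hop-by-hop methods in which one node updates at a time; see Xi and Yeh [6] and Zhang, Liu, and Yeh [7]. These are the closest results that we know. They allow an arbitrary order of updates, but each update uses the marginal costs and blocked sets of the current routing.

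The third concerns loops. Protocols such as [8]–[10] keep the tables loop-free at every instant by making nodes coordinate when distances increase. They rest on the observation that decreases are harmless [8]. A similar monotonicity underlies the convergence of asynchronous policy iteration, which can fail without it [11]. We use an approximate form of this idea: marginal cost estimates can fall abruptly, but we show that they can rise only slowly.

Our proof has two further ingredients. We measure progress at an auxiliary flow, obtained by following the messages backward in time, for which the outdated marginal costs are nearly exact. We also bound the total movement of traffic by the movement of traffic that has been in place long enough to be measured.

## III. THE ROUTING MODEL

The network is a directed graph with $N$ nodes and no self-loops or parallel links. Some nodes are destinations, and each of these is reachable from every node. Traffic for destination $j$ enters node $i\ne j$ at a constant rate $r_i\ge0$, and $r_j=0$. Quantities indexed by nodes exist separately for each destination, and we suppress the index $j$. The total input, over all destinations, is at most $R$.

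A *path* has distinct nodes and may have no links. A *route* for $j$ is a path from another node to $j$. Let $X$ be the set of nonnegative route flow vectors that carry the given inputs. For $x\in X$, let $F_e(x)$ be the total flow on link $e$, and let $t_i(x)$ be the flow for $j$ that starts at or passes through $i$. Put
$$D(x)=\sum_eD_e(F_e(x)),\qquad D^*=\min_{x\in X}D(x).$$
Each $D_e$ is convex and differentiable on $[0,R]$, with
$$0<\lambda\le D_e'\le\Lambda,\qquad |D_e'(F)-D_e'(F')|\le L|F-F'|. \tag{3.1}$$
We call $D_e'$ the *length* of $e$. For vectors, $|\cdot|$ is the $\ell_1$ norm.

A *routing* $\phi$ gives each node $i\neq j$ a probability vector $(\phi_{ik})_k$ on its outgoing links, and we set $\phi_{jk}=0$. A link is *in use* if $\phi_{ik}>0$. The routing is *loop-free* if, for each destination, the links in use contain no directed cycle. For a path $\pi=(i_0,\dots,i_h)$ put
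$$x_\pi=r_{i_0}\phi_{i_0i_1}\cdots\phi_{i_{h-1}i_h}. \tag{3.2}$$
If $\phi$ is loop-free, the values of (3.2) on routes form a vector $x\in X$, and $t_i(x)$ is the sum of (3.2) over the paths ending at $i$.

We now let the routing $\phi(n)$ depend on an integer time $n$, which the nodes need not know. A single integer $B\ge1$ bounds all delays and the settling time.

*Transients and measurements.* These are modeled as in [3]. The routing $\phi(n)$ determines the *desired* flow $x(n)$ through (3.2). The *actual* flow $y(n)\in X$ satisfies
$$y_\pi(n)=a_\pi(n)x_\pi(n)+(1-a_\pi(n))y_\pi(n-1), \tag{3.3}$$
with unknown coefficients $a_\pi(n)\in[1/B,1]$. Node $i$ has measurements $\hat t_i(n)$ and $\hat F_{ik}(n)$. These are arbitrary convex combinations of $t_i(y(m))$ and of $F_{ik}(y(m))$, respectively, over $n-B\le m\le n-1$. We write $\hat\ell_{ik}(n)=D'_{ik}(\hat F_{ik}(n))$.

*Reports.* From time to time each node $k$ reports its marginal cost estimate $v_k$, and whether it is tagged. At time $n$, node $i$ holds the report made by its neighbor $k$ at time $\tau_{ik}(n)$, where
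$$n-B\le\tau_{ik}(n)\le n-1,\qquad \tau_{ik}(n-1)\le\tau_{ik}(n). \tag{3.4}$$
Thus reports may be delayed or lost, but an older one never replaces a newer one. Node $i$ computes
$$\delta_{ik}(n)=\hat\ell_{ik}(n)+v_k(\tau_{ik}(n)), \tag{3.5}$$
$$\bar v_i(n)=\sum_k\phi_{ik}(n-1)\delta_{ik}(n),\qquad v_i(n)=\sum_k\phi_{ik}(n)\delta_{ik}(n). \tag{3.6}$$
These are its estimates before and after any update at time $n$. It is *tagged* at time $n$ if, for some link $(i,k)$ in use at time $n$, the report held from $k$ is tagged or has $v_k(\tau_{ik}(n))\ge v_i(n)$. The destination has $v_j=0$ and is never tagged.

*Updates.* Link $(i,k)$ is *blocked* at time $n$ if $\phi_{ik}(n-1)=0$ and, in addition, either the report held from $k$ is tagged or $\delta_{ik}(n)>\bar v_i(n)$.

Let $\Delta_i(n)=\phi_i(n)-\phi_i(n-1)$. For each destination, each node updates at least once in any $B$ consecutive positive times. At other times $\Delta_i(n)=0$. At an update, $\Delta_i(n)$ is any solution of
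$$\text{minimize}\quad\langle\delta_i(n),\Delta\rangle+\frac{\hat t_i(n)}{2\eta}\langle\Delta,M_i(n)\Delta\rangle \tag{3.7}$$
subject to three constraints: $\phi_i(n-1)+\Delta$ is a probability vector, $\Delta$ vanishes on blocked links, and $|\Delta|\le2\theta$. Here $\eta>0$ is the step size and $\theta\in(0,1]$. The symmetric matrices $M_i(n)$ are arbitrary, except that their entries are at most $\bar\mu$ in magnitude and, for some $\mu>0$,
$$\langle\Delta,M_i(n)\Delta\rangle\ge\mu|\Delta|^2\quad\text{whenever }\textstyle\sum_k\Delta_k=0. \tag{3.8}$$

The classical methods have $\theta=1$, which makes the third constraint vacuous. Let $k^*$ minimize $\delta_{ik}(n)$ over unblocked links, and let $M_i(n)$ be the identity with its $k^*$th diagonal entry set to zero. Then $\bar\mu=1$, $\mu=1/(4N)$, and (3.7) gives *Gallager's rule*
$$\Delta_{ik}(n)=-\min\Big\{\phi_{ik}(n-1),\ \eta\,\frac{\delta_{ik}(n)-\delta_{ik^*}(n)}{\hat t_i(n)}\Big\},\qquad k\ne k^*. \tag{3.9}$$
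If $\hat t_i(n)=0$, the links worse than $k^*$ are emptied and tied links lose nothing. Diagonal matrices of second derivative estimates, kept between two positive constants, give the second derivative version.

*Initialization.* For $n\le0$ the network is at rest. The routing is a fixed loop-free $\phi(0)$, $y(n)=x(0)$, and the estimates and tags are the time-independent solution of the relations above. A network with settled flows reaches this state by exchanging reports for $(N+1)B$ steps before its first update.

Let
$$\Gamma=(1+2NB\theta)^N. \tag{3.10}$$

*Theorem 3.1:* There is a number $A$, bounded by a fixed polynomial in
$$N,\ B,\ R,\ L,\ \Lambda,\ 1/\lambda,\ \bar\mu,\ 1/\mu,\ 1/\theta,\ \Gamma, \tag{3.11}$$
such that every run of the above model with $0<\eta\le1/A$ has the following properties.

a) The routing $\phi(n)$ is loop-free for every $n$.

b) For every $n\ge1$ we have $D(x(n))\le D(x(0))$ and
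$$D(x(n))-D^*\le\frac A{\eta n},\qquad D(y(n))-D^*\le\frac A{\eta n},\qquad |y(n)-x(n)|\le A\min\{\eta,n^{-1/2}\}.$$

c) If every $D_e$ is strongly convex on $[0,R]$, the three quantities bounded in this display tend to zero geometrically.

In particular, every limit point of the actual flows is optimal. If the $D_e$ are strictly convex, the link flows converge to their unique optimal values. The ratio in c) involves an error bound constant of the network, for which we claim no polynomial estimate.

The theorem extends to costs that become infinite at a capacity, as in [1].

*Corollary 3.1:* In place of (3.1), let $D_e$ be convex and differentiable on $[0,C_e)$, with $D_e'(0)>0$, $D_e'$ Lipschitz on compact subintervals, and $D_e(F)\to\infty$ as $F\to C_e$. Suppose that $x(0)$ is below capacity on every link. Then, for all sufficiently small $\eta$, the desired and actual flows remain below capacity, and a) and b) hold with some $A$ independent of $\eta$ and $n$.

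We comment on three features of the model.

*The tags.* Our tags follow [2]. In [1], a link that is about to be emptied in the current iteration does not cause a tag. That exemption presumes simultaneous updates, and we do not use it.

*The blocking test.* The classical test blocks an unused link when $v_k\ge\bar v_i$. Ours blocks it when $\hat\ell_{ik}+v_k>\bar v_i$. This makes no difference to (3.9), where only the best link gains. For other scalings the classical test allows loops, even with arbitrarily small step sizes.

To see this, take nodes $s,a,b$ with unit inputs, a node $c$, and the destination $j$. Links $(s,j)$, $(s,c)$, $(c,j)$ have lengths $5$, $1$, $1+F$, and $s$ initially uses only $(s,j)$. Each of $a,b$ has links to $c$, to $j$, and to the other, with lengths $1,22,1$ and initial fractions $0.9,0.1,0$. Then $v_a=v_b=5.62$ and no node is tagged. Take $M_i=I$, $\theta=1$, $\eta\le1/200$, unit delays, and instant settling. Let $s$ update at time 1, and let $a,b$ first update at time 3. By then $\bar v_a=\bar v_b=5.62+0.54\eta$, so each passes the other's classical test. Each has $\delta=(3.8+0.6\eta,\,22,\,6.62)$. The last entry is below the mean of the three, so (3.7) makes each send traffic to the other.

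*The order of reports.* Part a) fails, for every $\eta$, without the second condition in (3.4). Let node $c$ use a link to $j$ of length 5, and let it have an unused route of length 2. Let $(a,c)$ and $(b,a)$ be in use and $(a,b)$ unused, each of length 1. Under (3.9), with no traffic and unit delays, $c$ switches at time 1, and $v_b(3)=4$. If $a$ accepts at time 4 the report made by $c$ at time 0, then $\delta_{ac}=6>5=\delta_{ab}$, and $a$ closes a loop. Sequence numbers on the reports exclude this.

## IV. AN ALGORITHM WITH POLYNOMIAL BOUNDS

For $\theta=1$, the factor $\Gamma$ is exponential in $N$. The reason is that a node which switches links abruptly can amplify a brief rise in a neighbor's estimate, and the amplification can be repeated at each hop. Limiting the fraction moved in one update prevents this.

*Theorem 4.1:*

a) If $\theta=1/(2N^2B)$, the number $A$ of Theorem 3.1 is bounded by a polynomial in $N,B,R,L,\Lambda,1/\lambda,\bar\mu,1/\mu$. With $\eta=1/A$, the routing is always loop-free, and $D(y(n))\le D^*+\epsilon$ for all $n\ge A^2/\epsilon$.

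b) Let $\theta=1$ and $0<\eta\le1/3$. There is a network with one destination, $R=L=\lambda=1$, $\Lambda=5$, and at most $6+2\log_{3/2}(1/\eta)$ nodes, on which a run of Gallager's rule with $B=2$ forms a loop.

Thus, without the cap, the step size in Theorem 3.1 a) must be exponentially small in the worst case. The loop in b) is among idle nodes, and we do not claim that the cost fails to converge in that example.

## V. CONCLUSIONS

With constant inputs, positive link lengths, bounded delays, ordered reports, and a small step size, Gallager's method started at rest needs no synchronization, either to reach the optimum or to avoid loops. The same is true of the second derivative version with the stricter blocking test.

The proof of loop freedom uses the fact that link lengths rise slowly. It does not cover link failures or abrupt changes of the inputs, for which coordination as in [8]–[10] remains appropriate. We have also neglected measurement noise and have not tried to minimize the degrees of the polynomials.

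## APPENDIX

We write $f\lesssim g$ if $f\le A'g$, where $A'$ is bounded by a fixed polynomial in (3.11) and does not depend on $\eta$, on time, or on the run. The constants $A_1,A_2,\dots$ are of this kind. We assume $\eta\le1$, and "small $\eta$" means $\eta\le1/A'$ for such a constant. Put
$$U=NB,\qquad W=\lceil4N^2B/\theta\rceil,\qquad \gamma_i(n)=\bar v_i(n)-v_i(n)=-\langle\delta_i(n),\Delta_i(n)\rangle.$$

*Lemma A.1:* Consider one update, omit the indexes $i$ and $n$, and let $\zeta=\bar\mu\hat t|\Delta|/\eta$. Let $l$ be any unblocked link.

a) $\gamma\ge\mu\hat t|\Delta|^2/\eta\ge0$.

b) If $\Delta_k>0$, then $\delta_k\le\delta_l+2\zeta$.

c) If $k$ is in use after the update and $\delta_k>\delta_l+2\zeta$, then $|\Delta|=2\theta$, and $\delta_{k'}\ge\delta_k-2\zeta$ whenever $\Delta_{k'}<0$.

*Proof:* Let $\delta'=\delta+(\hat t/\eta)M\Delta$. Its entries are within $\zeta$ of those of $\delta$. By first-order optimality, $\Delta$ minimizes $\langle\delta',\cdot\rangle$ on the feasible set. Comparison with the zero vector gives a).

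If $\Delta_k>0$, a small transfer from $k$ to $l$ does not increase $|\Delta|$ and is feasible. Hence $\delta'_k\le\delta'_l$, which gives b).

In c) we have $\delta'_k>\delta'_l$, so a small transfer from $k$ to $l$ must be infeasible. This forces $|\Delta|=2\theta$. If $\Delta_{k'}<0$, a small transfer from $k$ to $k'$ is feasible, so $\delta'_{k'}\ge\delta'_k$. □

**Timed loops and stopped runs.** Fix a destination. A *timed loop* is a cyclic sequence of pairs $(i_h,n_h)$ such that, for every $h$,
$$\phi_{i_hi_{h+1}}(n_h)>0,\qquad n_{h+1}\ge\tau_{i_hi_{h+1}}(n_h). \tag{A.1}$$
If there is no timed loop, every $\phi(n)$ is loop-free, as we see by taking equal times. Moreover,

(∗) a sequence that satisfies (A.1) and has nonincreasing times has distinct nodes.

Indeed, if $i_g=i_h$ with $g<h$, then $n_g\ge n_h$, so the pairs $g,\dots,h-1$ form a timed loop.

The *run stopped at* $T\ge0$ agrees with the given run through time $T$. Afterward it makes no updates, has $a_\pi(n)=1$, and keeps the given delays and averaging weights. Let H($T$) be the statement that its sequence of routings has no timed loop for any destination. H(0) holds because $\phi(0)$ is loop-free.

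*In Lemmas A.2–A.6 we assume H($T$), and all quantities refer to the run stopped at $T$.* Time ranges over all integers, and $\Delta_i(n)=0$ unless $1\le n\le T$.

The *trace* from $(i,n)$ is the following random sequence. Start at $(i_0,n_0)=(i,n)$. Choose $i_{h+1}$ with the probabilities $\phi_{i_h}(n_h)$, put $n_{h+1}=\tau_{i_hi_{h+1}}(n_h)$, and stop at $j$. By (∗), the trace follows a route, and its times lie in $[n-U+B,n]$. By (3.5) and (3.6),
$$v_i(n)=\mathbb E\sum_h\hat\ell_{i_hi_{h+1}}(n_h). \tag{A.2}$$
In particular, $0\le\delta_{ik}(n)\le N\Lambda$.

For a route $\pi$ from $i$, let $z_\pi(n)$ be $r_i$ times the probability that this trace follows $\pi$. Then $z(n)\in X$, with $z(n)=x(0)$ for $n\le0$ and $z(n)=x(T)$ for $n\ge T+U$. Put
$$E(n)=D(z(n))-D^*,\qquad\ell_e(n)=D_e'(F_e(z(n))).$$
Note that $0\le E(n)\le N\Lambda R$.

**Movement of traffic.** Let $\phi^-(n)$ and $\phi^+(n)$ be the entrywise minimum and maximum of $\phi(m)$ over $|m-n|\le U$. Let $x^\pm_\pi(n)$ be the corresponding products (3.2). An update adds at most $\theta$ in total to the entries that increase, so the rows of $\phi^+(n)$ sum to at most $1+2U\theta$. Consequently, for every node $k$,
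$$\sum_{\text{paths }\pi\text{ from }k}\ \prod_{e\in\pi}\phi^+_e(n)\le N\Gamma. \tag{A.3}$$
Define
$$w_i(n)=\sum_{\text{paths }\pi\text{ ending at }i}x^-_\pi(n),\qquad Z(n)=\sum_j\sum_{\text{paths }\pi}\big(x^+_\pi(n)-x^-_\pi(n)\big),$$
$$p(n)=\sum_j\sum_iw_i(n)|\Delta_i(n)|,\qquad\varepsilon(n)=\sum_m\exp(-|n-m|/W)\,p(m).$$
Thus $w_i(n)$ is traffic that is routed to $i$ throughout an interval around $n$, and $p(n)$ measures how much such traffic is moved. We have $p(n)\le\varepsilon(n)$ and
$$\varepsilon(m)\le\exp(|m-n|/W)\,\varepsilon(n). \tag{A.4}$$
For $|m-n|\le U$, both $x(m)$ and $z(n)$ lie between $x^-(n)$ and $x^+(n)$. Hence
$$|x(m)-x(n)|\le Z(n),\quad|z(n)-x(n)|\le Z(n),\quad 0\le t_i(x(m))-w_i(n)\le Z(n). \tag{A.5}$$

*Lemma A.2:* $Z(n)\le N^2\Gamma\sum_{|m-n|\le NU}p(m)\lesssim\varepsilon(n)$.

*Proof:* Fix a destination. For $0\le h<N$, let $J_h=\{m:|m-n|\le(N-h)U\}$, and let $\psi^h$ be the entrywise minimum of $\phi(m)$ over $J_h$. Then $\psi^h\le\phi^-(n)$. For a path $\pi$ from $i_0$ with successive links $e_0,e_1,\dots$, telescoping gives
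$$x^+_\pi(n)-x^-_\pi(n)\le\sum_h\Big(r_{i_0}\prod_{l<h}\psi^l_{e_l}\Big)\big(\phi^+_{e_h}(n)-\psi^h_{e_h}\big)\prod_{l>h}\phi^+_{e_l}(n).$$
Let $\sigma^h_i$ be the sum of the first factor over the paths with $h$ links that end at $i$. Sum the inequality over $\pi$. Using (A.3) and
$$\sum_k\big(\phi^+_{ik}(n)-\psi^h_{ik}\big)\le\sum_{m\in J_h}|\Delta_i(m)|,$$
we find that this destination contributes to $Z(n)$ at most
$$N\Gamma\sum_h\sum_{m\in J_h}\sum_i\sigma_i^h|\Delta_i(m)|.$$
If $m\in J_h$ and $l<h$, then $[m-U,m+U]\subset J_l$, so $\psi^l\le\phi^-(m)$. Therefore $\sigma^h_i\le w_i(m)$. Summing over destinations gives the first inequality. The second follows from $NU\le W$. □

*Lemma A.3:* For all $n$, and all $m$ with $|m-n|\le2W$,
$$|y(n)-x(n)|\lesssim\varepsilon(n),\qquad|\hat\ell_e(m)-\ell_e(n)|\lesssim\varepsilon(n), \tag{A.6}$$
$$\hat t_i(n)\ge w_i(n)/B,\qquad\hat t_i(n)|\Delta_i(n)|\lesssim\varepsilon(n),\qquad\varepsilon(n)\lesssim\eta. \tag{A.7}$$

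*Proof:* By (3.3) and (A.5),
$$|y(n)-x(n)|\le\sum_{m\le n}(1-1/B)^{n-m}Z(m).$$
Lemma A.2, (A.4), and $W\ge2B$ give the first bound in (A.6). Summing (A.5) over consecutive times then gives $|y(m')-x(n)|\lesssim\varepsilon(n)$ for $|m'-n|\le3W$. Together with (3.1) and (A.5), this proves the second bound in (A.6). It also shows that $\hat t_i(n)-w_i(n)\lesssim\varepsilon(n)$. Since $w_i(n)|\Delta_i(n)|\le p(n)$ and $|\Delta_i(n)|\le2$, the second bound in (A.7) follows.

By (3.3), $y(m)\ge x(m)/B$ entrywise. With (A.5), this gives the first bound in (A.7).

Finally, Lemma A.1 a) and $\gamma_i\le N\Lambda|\Delta_i|$ give $\hat t_i|\Delta_i|\le N\Lambda\eta/\mu$. Since $w_i\le B\hat t_i$, we obtain $p(n)\lesssim\eta$ for all $n$, and hence $\varepsilon(n)\lesssim\eta$. □

**Propagation of changes.** A *chain* from $(i,n)$ to $(k,m)$ is a sequence $(i_0,n_0)=(i,n),\dots,(i_h,n_h)=(k,m)$, with $h\ge0$, such that
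$$\tau_{i_li_{l+1}}(n_l-1)<n_{l+1}\le\tau_{i_li_{l+1}}(n_l),\qquad l<h.$$
Its weight is $\prod_{l<h}\phi_{i_li_{l+1}}(n_l-1)$. Let $K(i,n;k,m)$ be the total weight of these chains.

Each step of a chain goes back in time by at least 1 and at most $B$. Applying (∗) to the pairs $(i_l,n_l-1)$ shows that a chain of positive weight follows a path. Thus $K$ vanishes unless $n-U\le m\le n$, and $K(i,n;i,n)=1$.

Suppose that scalar or vector sequences $f_i$, with $f_j=c_j=0$, satisfy
$$f_i(n)-f_i(n-1)=c_i(n)+\sum_k\phi_{ik}(n-1)\big[f_k(\tau_{ik}(n))-f_k(\tau_{ik}(n-1))\big]. \tag{A.8}$$
Write each bracket as a sum of one-step differences and substitute repeatedly. The process terminates, because chains of positive weight follow paths, and it gives
$$f_i(n)-f_i(n-1)=\sum_{k,m}K(i,n;k,m)\,c_k(m). \tag{A.9}$$

*Lemma A.4:* Let $\kappa_k(m)=\sum_{i,n}r_iK(i,n;k,m)$. Then
$$w_k(m)\le\kappa_k(m)\le w_k(m)+Z(m), \tag{A.10}$$
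$$v_i(n)-v_i(n-1)\le\bar v_i(n)-v_i(n-1)\lesssim\varepsilon(n). \tag{A.11}$$

*Proof:* By (3.4), the intervals $(\tau_{ik}(n-1),\tau_{ik}(n)]$ partition the integers as $n$ varies. Given $m$ and a path ending at $k$, there is therefore exactly one chain along that path which ends at $(k,m)$. Its weight lies between the products of $\phi^-(m)$ and of $\phi^+(m)$ along the path. This proves (A.10). With (A.3), it also gives $K\le N\Gamma$.

The sequences $v_i$ satisfy (A.8) with
$$c_i(n)=-\gamma_i(n)+\sum_k\phi_{ik}(n-1)\big[\hat\ell_{ik}(n)-\hat\ell_{ik}(n-1)\big].$$
In (A.9), keep the term $-\gamma_i(n)$ and discard the other terms $-\gamma_k(m)$, which are nonpositive. Bounding the differences of $\hat\ell$ by (A.6) gives $v_i(n)-v_i(n-1)+\gamma_i(n)\lesssim\varepsilon(n)$. This is (A.11). □

*Proof of Theorem 3.1 a):* We show that H($T$) implies H($T+1$). Summing (A.11) and using $\varepsilon\lesssim\eta$, we have, for small $\eta$,
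$$\bar v_i(s)<v_i(m)+\lambda\qquad\text{if }0<s-m\le U. \tag{A.12}$$
The value $\bar v_i(T+1)$ does not depend on the updates at time $T+1$. So (A.12) holds in the given run for $s\le T+1$.

Say that $(i,k)$ is *opened* at time $s$ if $\phi_{ik}(s-1)=0<\phi_{ik}(s)$. Such a link is unblocked at time $s$, so
$$k\text{ is untagged at time }\tau_{ik}(s),\qquad v_k(\tau_{ik}(s))\le\bar v_i(s)-\lambda. \tag{A.13}$$

Suppose that the routings stopped at $T+1$ have a timed loop, and take one with the least number $q$ of pairs. If two pairs had the same node, we could delete the cyclic segment that starts at the pair with the smaller time and ends just before the other. This preserves (A.1). Hence the nodes are distinct and $q\le N$.

If $n_h$ is a largest time in the loop and $(i_h,i_{h+1})$ is in use at time $n_h-1$, then replacing $n_h$ by $n_h-1$ preserves (A.1), by (3.4). Repeat this as long as possible. By H($T$), the largest time cannot fall to $T$. We therefore reach a loop in which a link is opened at the largest time, and that time must be $T+1$. Number the pairs so that this link is $(i_0,i_1)$, with $n_0=T+1$ and $i_q=i_0$.

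We construct times $m_1,\dots,m_q$ such that $i_h$ is untagged at time $m_h$ and
$$n_0-hB\le m_h\le\tau_{i_{h-1}i_h}(n_{h-1}),\qquad v_{i_h}(m_h)\le\bar v_{i_0}(n_0)-\lambda. \tag{A.14}$$
By (A.13), we can take $m_1=\tau_{i_0i_1}(n_0)$. Suppose that $m_h$ is given, with $h<q$. By (A.1), $m_h\le n_h$. There are two cases.

1) Link $(i_h,i_{h+1})$ is in use at time $m_h$. Put $m_{h+1}=\tau_{i_hi_{h+1}}(m_h)$. Since $i_h$ is untagged at $m_h$, node $i_{h+1}$ is untagged at $m_{h+1}$, and $v_{i_{h+1}}(m_{h+1})<v_{i_h}(m_h)$.

2) Otherwise the link is opened at some $s\in(m_h,n_h]$, and $s-m_h\le U$. Put $m_{h+1}=\tau_{i_hi_{h+1}}(s)$. The same two conclusions follow from (A.13) and (A.12).

In both cases (3.4) gives the required bounds on $m_{h+1}$. For $h=q$, (A.14) contradicts (A.12), since $0<n_0-m_q\le U$. Thus H($T$) holds for every $T$. □

*Lemma A.5:* Let $\omega(n)>0$ be constant for $n\le0$ and for $n\ge T$, with $1\le\omega(n+1)/\omega(n)\le\exp(1/W)$. For small $\eta$, and some $A_1$ independent of $\omega$,
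$$\omega(T)\big[D(x(T))-D^*\big]+\frac1{A_1\eta}\sum_n\omega(n)\varepsilon(n)^2\le\omega(0)E(0)+\sum_{n=0}^{T-1}\big[\omega(n+1)-\omega(n)\big]E(n). \tag{A.15}$$

*Proof:* Let $u_i(n)$ be the expected link incidence vector of the trace from $(i,n)$, and let $\mathbf 1_{ik}$ be the unit vector of link $(i,k)$. Then
$$F(z(n))=\sum_j\sum_ir_iu_i(n),\qquad u_i(n)=\sum_k\phi_{ik}(n)\big[\mathbf 1_{ik}+u_k(\tau_{ik}(n))\big].$$
The sequences $u_i$ satisfy (A.8) with
$$c_k(m)=\sum_l\Delta_{kl}(m)\big[\mathbf 1_{kl}+u_l(\tau_{kl}(m))\big].$$
Let $m\le n\le m+U$. By (A.2), (A.4), and (A.6),
$$\big|\langle\ell(n),\mathbf 1_{kl}+u_l(\tau_{kl}(m))\rangle-\delta_{kl}(m)\big|\le A_2\varepsilon(m).$$
Since $\gamma_k(m)\ge0$ and $\omega(m)\le\omega(n)\le3\omega(m)$, it follows that
$$\omega(n)\langle\ell(n),c_k(m)\rangle\le\omega(m)\big[-\gamma_k(m)+3A_2\varepsilon(m)|\Delta_k(m)|\big].$$
Convexity gives $E(n)-E(n-1)\le\langle\ell(n),F(z(n))-F(z(n-1))\rangle$. Insert (A.9), multiply by $\omega(n)$, and sum over $n$. Only finitely many terms are nonzero, and we obtain
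$$\sum_n\omega(n)[E(n)-E(n-1)]\le\sum_m\omega(m)\sum_{j,k}\kappa_k(m)\big[-\gamma_k(m)+3A_2\varepsilon(m)|\Delta_k(m)|\big]. \tag{A.16}$$

By (A.10), Lemma A.1 a), (A.7), and the Cauchy–Schwarz inequality,
$$\sum_{j,k}\kappa_k(m)\gamma_k(m)\ge\frac\mu{B\eta}\sum_{j,k}w_k(m)^2|\Delta_k(m)|^2\ge\frac{\mu\,p(m)^2}{BN^2\eta}.$$
By (A.10) and Lemma A.2,
$$\sum_{j,k}\kappa_k(m)|\Delta_k(m)|\le p(m)+2N^2Z(m)\lesssim\varepsilon(m).$$
Furthermore,
$$\sqrt{\omega(n)}\,\varepsilon(n)\le\sum_m\exp\big(-|n-m|/(2W)\big)\sqrt{\omega(m)}\,p(m),$$
so Young's convolution inequality gives $\sum\omega\varepsilon^2\le(1+4W)^2\sum\omega p^2$.

The right side of (A.16) is therefore at most $-\big(1/(A_3\eta)-A_4\big)\sum\omega\varepsilon^2$. Take $\eta\le1/(2A_3A_4)$ and $A_1=2A_3$. Summing the left side by parts, with $E(n)=D(x(T))-D^*$ for large $n$, gives (A.15). □

The *excess* of a route is its length minus the length of a shortest route with the same endpoints. The next lemma shows that neither idle nodes nor tags can stall the algorithm.

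*Lemma A.6:* Let $W\le n\le T$. With respect to the lengths $\ell(n)$, every route with $z_\pi(n)>0$ has excess $\lesssim\varepsilon(n)/\eta$.

*Proof:* Fix the destination $j$, and let $d_i$ be the shortest distance from $i$ to $j$. By (A.2), (A.4), (A.6), (A.7), and (A.11), there is a number $\xi$ with $0\le\xi\lesssim\varepsilon(n)/\eta$ such that, for $n-W\le m\le m'\le n$,
$$|\hat\ell_e(m)-\ell_e(n)|\le\xi,\qquad v_i(m)\ge d_i-\xi,\qquad\delta_{ik}(m')\le\delta_{ik}(m)+\xi, \tag{A.17}$$
and such that $2\zeta\le\xi$ at every update in this interval. No excess is larger than $N\Lambda$, so the lemma is immediate if $5N\xi\ge\lambda$. Assume that $5N\xi<\lambda$.

Rank the nodes $0,\dots,N-1$ in order of nondecreasing $d_i$, and let $S=B(\lfloor1/\theta\rfloor+2)$. Note that $NS+U\le W$. We claim that, for $n-W+hS\le m\le n$, the node $i$ of rank $h$ is untagged and
$$\delta_{ik}(m)\le d_i+5h\xi\quad\text{for every link }(i,k)\text{ in use at time }m. \tag{A.18}$$
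This implies $v_i(m)\le d_i+5h\xi$. The node of rank 0 is $j$, for which all this is trivial. Let $h\ge1$, assume the claim for smaller ranks, and put
$$m_0=n-W+(h-1)S+B,\qquad Y=d_i+(5h-4)\xi.$$

The next node $k^*$ on a shortest route from $i$ has smaller rank. For $m\in[m_0,n]$, the report held from it is untagged, and $\delta_{ik^*}(m)\le Y$. If $(i,k^*)$ is blocked, then $\bar v_i(m)<Y$, and some link already in use has $\delta<Y$. In either case, there is an unblocked link with $\delta\le Y$. By Lemma A.1 b) and (A.17), a link of $i$ whose fraction increases at a time in $[m_0,n]$ has $\delta\le Y+2\xi$ from that time through time $n$.

Call an update of $i$ in $[m_0,n]$ *incomplete* if it leaves in use a link with $\delta>Y+3\xi$. By Lemma A.1 c), such an update removes a total fraction $\theta$, all of it from links with $\delta>Y+2\xi$. The fractions of those links have not increased at any time from $m_0$ on. The total that can be removed from links before their first increase is at most 1. Hence there are at most $\lfloor1/\theta\rfloor$ incomplete updates, and some update between $m_0$ and $n-W+hS$ is not incomplete.

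From then on, a link in use either was in use just after that update or has had its fraction increased since. In both cases $\delta\le Y+4\xi$. This proves (A.18).

For a link as in (A.18), the bounds (A.17) give
$$\ell_{ik}(n)+d_k-d_i\le(5h+2)\xi\le5N\xi<\lambda. \tag{A.19}$$
Hence $d_k<d_i$, so $k$ has smaller rank and the report held from it is untagged. Also,
$$v_k(\tau_{ik}(m))\le d_i+5h\xi-\lambda<d_i-\xi\le v_i(m).$$
Thus $i$ is untagged, and the claim is proved.

In particular, (A.19) holds for every link in use at a time in $[n-U,n]$. Summing it along a trace bounds the excess by $5N^2\xi$. □

*Proof of Theorem 3.1 b), c):* Fix $T\ge0$ and consider the run stopped at $T$. Taking $\omega\equiv1$ in (A.15) gives $D(x(T))\le D(x(0))$.

Let $x^*$ be any optimal flow, and let $g_\pi\ge0$ be the excess of $\pi$ with respect to $\ell(n)$. Since $z(n)$ and $x^*$ carry the same inputs, convexity gives
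$$E(n)\le\sum_\pi g_\pi\big(z_\pi(n)-x^*_\pi\big).$$
The terms with $z_\pi(n)=0$ are nonpositive. By Lemma A.6,
$$E(n)\lesssim\frac{\varepsilon(n)}\eta\,|z(n)-x^*|,\qquad W\le n\le T. \tag{A.20}$$
Since $|z(n)-x^*|\le2R$, we have $E(n)\le A_5\varepsilon(n)/\eta$ in this range.

Take $\omega(n)=(n+2W)^2$ for $0\le n\le T$, so that $\omega(n+1)-\omega(n)\le3\sqrt{\omega(n)}$. On the right side of (A.15), the first term and the terms with $n<W$ are together $\lesssim1$. Each remaining term is at most
$$\frac{3A_5\sqrt{\omega(n)}\,\varepsilon(n)}\eta\le\frac{\omega(n)\varepsilon(n)^2}{2A_1\eta}+\frac{9A_1A_5^2}{2\eta}.$$
Moving the terms in $\varepsilon^2$ to the left and dividing by $\omega(T)$, we find
$$D(x(T))-D^*\lesssim\frac1{\eta(T+1)},\qquad\varepsilon(T)^2\lesssim\frac1{T+1}. \tag{A.21}$$
The flows $x(T)$ and $y(T)$ are the same in the stopped and the given run. So (A.21) and Lemma A.3 prove the first and third bounds in b).

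Now suppose that the $D_e$ are strongly convex, and let $F^*=F(x^*)$. By optimality, $D(z)-D^*$ is at least a positive constant times $|F(z)-F^*|^2$ on $X$. Hoffman's theorem [12] states that the distance from a point to the solution set of a consistent finite system of linear equations and inequalities is at most a constant times the norm of the constraint violation. Apply it to the system $x\in X$, $F(x)=F^*$. The distance from $z(n)$ to the nearest optimal flow is then at most a constant times $\sqrt{E(n)}$. With that flow in (A.20),
$$E(n)\le H\varepsilon(n)^2/\eta^2,\qquad W\le n\le T,$$
where $H>0$ does not depend on $\eta$, $n$, or $T$.

Take $\omega(n)=(1+\rho)^n$ for $0\le n\le T$, with $\rho=\min\{1/W,\eta/(2A_1H)\}$. On the right side of (A.15), each term with $n\ge W$ is at most $\omega(n)\varepsilon(n)^2/(2A_1\eta)$, and the others are together $\lesssim1$. Hence
$$D(x(T))-D^*+\varepsilon(T)^2\lesssim(1+\rho)^{-T}. \tag{A.22}$$
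With (A.6), this proves c) for the first and third quantities.

It remains to treat $D(y(n))$, with or without strong convexity. Fix an optimal $x^*$, with link flows $F^*$ and lengths $\ell^*$. For $x\in X$ write $D(x)-D^*=P(x)+Q(F(x))$, where
$$P(x)=\langle\ell^*,F(x)-F^*\rangle,\qquad Q(F)=\sum_e\big[D_e(F_e)-D_e(F_e^*)-\ell_e^*(F_e-F_e^*)\big]\ge0.$$
Since $x^*$ uses only shortest routes for $\ell^*$, we have $P(x)=\sum_\pi g^*_\pi x_\pi$, where $g^*_\pi\ge0$ is the excess for $\ell^*$. By (3.3), $y(n)\le x(n)+(1-1/B)y(n-1)$ entrywise. Therefore
$$P(y(n))\le\sum_{m=0}^n(1-1/B)^{n-m}\big[D(x(m))-D^*\big]. \tag{A.23}$$
Extend each $D_e$ by its tangents outside $[0,R]$. Then $Q$ is nonnegative with an $L$-Lipschitz gradient, so $\|\nabla Q\|_2^2\le2LQ$. It follows that $Q(F')\le2Q(F)+L\|F'-F\|_2^2$, and hence
$$Q(F(y(n)))\le2\big[D(x(n))-D^*\big]+LN^2|y(n)-x(n)|^2. \tag{A.24}$$
Add (A.23) and (A.24). Using (A.21) and $(n+1)/(m+1)\le1+n-m$, we obtain $D(y(n))-D^*\lesssim1/(\eta n)$. Under strong convexity, (A.22) and $(1-1/B)(1+\rho)\le1-1/(2B)$ give $D(y(n))-D^*\lesssim(1+\rho)^{-n}$. □

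*Proof of Corollary 3.1:* Choose $C_e'<C_e''<C_e$ so that
$$D_e(C_e')-D_e(0)>D(x(0))-\sum_{e'}D_{e'}(0).$$
Replace $D_e$ beyond $C_e''$ by its tangent. The modified costs satisfy (3.1) and give $x(0)$ the same cost. Any flow whose modified cost is at most $D(x(0))$ has $F_e<C_e'$ on every link, so the two problems have the same optimal value.

In the modified problem, Theorem 3.1 b) gives $F_e(x(n))<C_e'$ and $F_e(y(n))\le C_e'+A\eta$. For sufficiently small $\eta$, all actual and measured flows thus stay below $C_e''$. By induction on $n$, every run for the original costs is a run for the modified costs. □

*Proof of Theorem 4.1:* In a), $\Gamma=(1+1/N)^N<3$ and $1/\theta=2N^2B$, so Theorem 3.1 gives the result.

For b), put $h_i=3\eta(3/2)^i$, and let $q$ be the least integer with $h_q>2$. Then $q\le\log_{3/2}(1/\eta)$. The network has the $2q+6$ nodes $j,s,c,a,b$, $0,\dots,q$, and $1',\dots,q'$. The only input is $r_s=1$. The links are as follows, with lengths in parentheses.

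| Node | Link initially in use | Other link |
|---|---|---|
| $s$ | to $j$ (5) | to $c$ (1) |
| $c$ | to $j$ ($1+F$) | none |
| $0$ | to $c$ (1) | to $j$ (2) |
| $i=1,\dots,q$ | to $i-1$ (2) | to $i'$ ($1+h_{i-1}/2$) |
| $i'$ | to $i-1$ (1) | none |
| $a$ | to $q$ (1) | to $b$ (1) |
| $b$ | to $a$ (1) | none |

Flows settle at once, and measurements and reports have unit delay. Every node updates at every positive time. There are two exceptions for each $i=0,\dots,q$: with $n_i=3+2i$, node $i$ does not update at time $n_i$, and its report of time $n_i-1$ is lost. These choices are allowed with $B=2$. Each node other than $s$ and $j$ always uses a single link, so no such node is ever tagged.

At time 1, node $s$ moves $3\eta$ to $c$, and it never moves traffic back. Hence $v_0(3)=2+h_0$. At time 4, node 0 switches to its direct link, and $v_0=2$ thereafter.

We show by induction that every delivered report of node $i$ has the initial value, except the one made at time $n_i$, which is higher by $h_i$. We have just seen this for $i=0$. Suppose that it holds for $i-1$, and measure all values relative to $v_i(0)$.

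At time $n_i-1$, node $i$ sees $h_{i-1}$ on its link to $i-1$ and $h_{i-1}/2$ on its link to $i'$. It has no traffic, so it switches entirely to $i'$. Its report of this time is lost. At time $n_i$, the same rise reaches it through $i'$. It does not update, and it reports $h_{i-1}/2+h_{i-1}=h_i$. At time $n_i+1$, it returns to its original link and its original value. This completes the induction.

At time $n_q+1$, node $a$ sees $\delta_{aq}=v_a(0)+h_q$ and $\delta_{ab}=v_a(0)+2<\delta_{aq}$. Link $(a,b)$ is unblocked, so $a$ switches to it and forms a loop with $b$. □
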